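\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Algorithm}[Theorem]{Algorithm}
\def\R{\mathbb{R}}
\def\B{\mathbb{B}}
\def\ox{\bar x}
\def\oy{\bar y}
\def\op{\bar p}
\def\lm{\lambda}
\def\olm{\bar\lambda}
\def\Th{\Theta}
\def\ph{\varphi}
\def\ve{\varepsilon}
\def\la{\langle}
\def\ra{\rangle}
\def\dn{\downarrow}

\begin{document}

\begin{center}
{\bf A DIRECT PROOF OF KKT STABILITY AND SUPERLINEAR CONVERGENCE\\ OF THE SQP METHOD FOR PARABOLICALLY REGULAR CONSTRAINTS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract.} Mohammadi, Mordukhovich, and Sarabi proved that the basic sequential quadratic programming method converges superlinearly for problems with parabolically regular constraints if the second-order sufficient condition holds, the multiplier is unique, and the multiplier mapping is calm. We give a short proof that uses only Taylor expansions, compactness, and elementary convex analysis. The subproblems are solved by minimizing their Lagrangian plus a small norm penalty, which produces a feasible point and its multiplier at once. The same construction proves the accompanying second-order characterizations of isolated calmness for Karush--Kuhn--Tucker systems.}

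\section{Introduction}\label{intro}

This paper concerns the local behavior of the {\em sequential quadratic programming} (SQP) method for smooth problems with a constraint $f(x)\in\Th$, where $\Th$ is closed and convex. For nonlinear programs, Bonnans \cite{bo94} obtained superlinear convergence from second-order sufficiency and uniqueness of the multiplier. Mohammadi, Mordukhovich, and Sarabi \cite[Theorem~5.3]{mms} carried this result over to {\em parabolically regular} sets, which include the second-order and semidefinite cones, by also requiring calmness of the multiplier mapping. On the way they characterized {\em isolated calmness} of the perturbed {\em Karush--Kuhn--Tucker} (KKT) system \cite[Theorem~4.2]{mms}, extending results of \cite{dr97,dsz}.

Their proof draws on a large body of theory. Stability of the KKT system rests on twice epi-differentiability of the indicator function of $\Th$ and on a formula for the proto-derivative of its normal cone mapping. Solvability of the subproblems rests on the no-gap optimality conditions of \cite{mms19}, on Robinson's stability theorem for constraint systems, and on existence and boundedness of multipliers under Robinson's constraint qualification. Later work on composite problems includes \cite{sar}, which follows Bonnans' scheme in the piecewise linear-quadratic case, the study of Newton-type methods in \cite{bm24}, and \cite[Section~5]{mtw}, where isolated calmness is handled by passing to an epigraphical constraint.

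Our {\em main goal} is to prove the convergence theorem of \cite{mms}, under the same assumptions, with none of these tools. Two observations suffice. First, stability needs only {\em one inequality} from second-order analysis, and it follows by testing the definition of a normal vector along a single arc in $\Th$. Second, if we minimize the Lagrangian of a subproblem plus a {\em small norm penalty}, then the resulting multiplier lies in a prescribed ball around the reference multiplier. It lies on the boundary of that ball unless the minimizer is feasible, and the assumptions on the multiplier mapping exclude the boundary.

Our {\em second goal} is to prove the characterizations of isolated calmness by the same means. This takes one further application of the penalty construction and is not needed for the convergence theorem.

Section~\ref{basic} fixes the setting, and Section~\ref{parab} proves the inequality just mentioned. Section~\ref{stab} treats stability and solvability of perturbed KKT systems. The convergence theorem is proved in Section~\ref{sqp}, and Section~\ref{concl} contains closing comments.

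\section{Basic Notions and Standing Assumptions}\label{basic}

All norms are Euclidean, $\B_\tau(x)$ is the closed ball of radius $\tau$ about $x$, and a star denotes the transpose of a matrix or the polar of a cone. We write $T_C$, $N_C$, and $\delta_C$ for the tangent cone, normal cone, and indicator function of a convex set $C$. Consider the problem
\begin{equation}\label{prob}
\min\;\ph_0(x)\quad\mbox{subject to}\quad f(x)\in\Th,
\end{equation}
where $\Th\subset\R^m$ is closed and convex, and $\ph_0\colon\R^n\to\R$ and $f\colon\R^n\to\R^m$ are ${\cal C}^2$ near $\ox$. With $L(x,\lm):=\ph_0(x)+\la\lm,f(x)\ra$, its KKT system is
\begin{equation}\label{kkt}
\nabla_xL(x,\lm)=0,\qquad\lm\in N_\Th(f(x)).
\end{equation}
Throughout the paper $(\ox,\olm)$ is a fixed solution of \eqref{kkt}, and
\[
\oy:=f(\ox),\qquad A:=\nabla f(\ox),\qquad H:=\nabla^2_{xx}L(\ox,\olm),\qquad K:=T_\Th(\oy)\cap\{\olm\}^\perp.
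\]

The {\em solution map} and the {\em multiplier mapping} are
\[
S(a,b):=\big\{(x,\lm)\;\big|\;\nabla_xL(x,\lm)=a,\ \lm\in N_\Th(f(x)+b)\big\},\qquad M(a,b):=\big\{\lm\;\big|\;(\ox,\lm)\in S(a,b)\big\}.
\]
Thus $\Lambda(\ox):=M(0,0)$ is the convex set of Lagrange multipliers. A set-valued mapping $F$ is {\em calm} at a point $(0,\bar\zeta)$ of its graph if there are $\kappa>0$ and a ball $V$ about $\bar\zeta$ such that ${\rm dist}(\zeta;F(0))\le\kappa\|c\|$ for all small $c$ and all $\zeta\in F(c)\cap V$. It is {\em isolatedly calm} there if, instead,
\begin{equation}\label{icalm}
\|\zeta-\bar\zeta\|\le\kappa\|c\|\quad\mbox{whenever}\quad\zeta\in F(c)\cap V.
\end{equation}
Since $V$ is bounded, we may enlarge $\kappa$ so that \eqref{icalm} holds for all $c$. For $S$ and $M$ these properties always refer to $\bar\zeta=(\ox,\olm)$ and $\bar\zeta=\olm$, respectively.

We use two second-order objects. The {\em second subderivative} of $\delta_\Th$ at $\oy$ for $\olm$ is
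\begin{equation}\label{q}
q(z):={\rm d}^2\delta_\Th(\oy,\olm)(z)=\liminf_{t\dn0,\;z'\to z}\Big[\delta_\Th(\oy+tz')-\frac{2\la\olm,z'\ra}{t}\Big].
\end{equation}
The expression in brackets is nonnegative because $\olm\in N_\Th(\oy)$. It is also clear from \eqref{q} that $q(z)<\infty$ forces $z\in K$. Hence the {\em second-order sufficient condition}, stated in \cite{mms} for those $w\ne0$ with $Aw\in K$, is the same as
\begin{equation}\label{sosc}
\la Hw,w\ra+q(Aw)>0\quad\mbox{for all}\quad w\ne0.
\end{equation}
The {\em graphical derivative} $D:=DN_\Th(\oy,\olm)$ is defined by
\begin{equation}\label{D}
u\in D(z)\iff\exists\,t_k\dn0,\ z_k\to z,\ u_k\to u\ \mbox{ with }\ \olm+t_ku_k\in N_\Th(\oy+t_kz_k).
\end{equation}
The multiplier $\olm$ is {\em noncritical} if the system
\begin{equation}\label{lin}
Hw+A^*u=0,\qquad u\in D(Aw)
\end{equation}
has no solution $(w,u)$ with $w\ne0$. The {\em strict Robinson constraint qualification}, in the dual form used in \cite[Theorem~4.2]{mms}, is
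\begin{equation}\label{srcq}
D(0)\cap\ker A^*=\{0\}.
\end{equation}
Note that \eqref{sosc} and \eqref{srcq} depend on the problem only through $\Th,\oy,\olm,A$, and $H$.

The {\em second-order tangent set} $T^2_\Th(\oy,z)$ consists of the limits of sequences $r_k$ such that $\oy+t_kz+\frac12t_k^2r_k\in\Th$ for some $t_k\dn0$. The following assumptions are imposed in \cite{mms} for every multiplier. We need them only for $\olm$.
\begin{itemize}
\item[\bf(H1)] {\em Parabolic derivability.} For every $z\in K\cap A\R^n$ the set $T^2_\Th(\oy,z)$ is nonempty, and for each of its elements $r$ there is an arc $\xi\colon[0,\ve]\to\Th$ with $\xi(t)=\oy+tz+\frac12t^2r+o(t^2)$.
\item[\bf(H2)] {\em Parabolic regularity.} Whenever $q(z)<\infty$, the lower limit in \eqref{q} is attained along some sequences $t_k\dn0$ and $z_k=z+O(t_k)$.
\end{itemize}

Finally, we record a first-order optimality condition. Let $\alpha$ and $h$ be ${\cal C}^1$, let $C$ be closed and convex, and let $\rho>0$. If $\zeta$ is a local minimizer of $\alpha+\rho\|h\|$ on $C$, then there is a vector $e$ with
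\begin{equation}\label{fermat}
-\nabla\alpha(\zeta)-\rho\nabla h(\zeta)^*e\in N_C(\zeta),\qquad\|e\|\le1,\qquad\|e\|=1\ \mbox{ if }\ h(\zeta)\ne0.
\end{equation}
Indeed, linearizing $\alpha$ and $h$ at $\zeta$ changes the objective by $o(\|\cdot-\zeta\|)$. So $\zeta$ minimizes the resulting finite convex function on $C$, and the sum and linear chain rules of convex analysis \cite[Theorems~23.8 and 23.9]{roc} give \eqref{fermat} with $e$ a subgradient of the norm at $h(\zeta)$.

\section{Parabolic Regularity along an Arc}\label{parab}

Assumptions (H1) and (H2) enter our proofs only through the next lemma.

\begin{Lemma}[\bf optimal arcs and a curvature estimate]\label{arc}
Assume {\rm(H1)} and {\rm(H2)}, and let $z\in A\R^n$.

{\bf(i)} If $q(z)<\infty$, then there is an arc $\xi$ in $\Th$ such that
\begin{equation}\label{xi}
\xi(t)=\oy+tz+O(t^2)\quad\mbox{and}\quad-\la\olm,\xi(t)-\oy\ra=\tfrac12t^2q(z)+o(t^2).
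\end{equation}

{\bf(ii)} If $u\in D(z)$, then $q(z)\le\la u,z\ra$.
\end{Lemma}

\begin{proof}
(i) We have $z\in K$, so $\la\olm,z\ra=0$. Write the sequence from (H2) as $z_k=z+\frac12t_kr_k$ and pass to a subsequence with $r_k\to r$. Then $r\in T^2_\Th(\oy,z)$ and $q(z)=-\la\olm,r\ra$. The arc that (H1) provides for $r$ satisfies \eqref{xi}.

(ii) Take $t_k,z_k,u_k$ from \eqref{D}. For $y\in\Th$, divide the inequality $\la\olm+t_ku_k,\,y-\oy-t_kz_k\ra\le0$ by $t_k^2$ to get
\begin{equation}\label{test}
-\frac{\la\olm,z_k\ra}{t_k}\le-\frac{\la\olm,y-\oy\ra}{t_k^2}+\Big\la u_k,\,z_k-\frac{y-\oy}{t_k}\Big\ra.
\end{equation}
The lower limit of the left side is at least $\frac12q(z)$. Choosing $y=\oy$ shows that $q(z)<\infty$, so (i) applies. Choosing $y=\xi(st_k)$ with a fixed $s\in(0,1)$ gives
\[
\tfrac12q(z)\le\tfrac12s^2q(z)+(1-s)\la u,z\ra.
\]
Thus $\frac12(1+s)q(z)\le\la u,z\ra$, and we let $s\uparrow1$.
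\end{proof}

Equality in (ii) is derived in the proof of \cite[Theorem~4.2]{mms} from the formula $D=\partial(\frac12q)$ by dilating $z$; see also \cite[Lemma~3.6]{chnt}. We have borrowed the dilation. Performing it before the passage to the limit makes that formula unnecessary, together with Attouch's theorem on which it rests \cite[Theorem~13.40]{rw}.

\section{Stability and Solvability of Perturbed KKT Systems}\label{stab}

Parts (i) and (ii) of the next statement are known instances of the Levy--Rockafellar criterion; see \cite[Theorem~3.5 and Proposition~4.1]{mms}. We prove them from the definitions.

\begin{Proposition}[\bf criteria for isolated calmness]\label{crit}\

{\bf(i)} $S$ is isolatedly calm if and only if $\olm$ is noncritical and \eqref{srcq} holds.

{\bf(ii)} Condition \eqref{srcq} is equivalent to isolated calmness of $M$, and also to calmness of $M$ together with $\Lambda(\ox)=\{\olm\}$.

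{\bf(iii)} Under {\rm(H1)} and {\rm(H2)}, condition \eqref{sosc} implies that $\olm$ is noncritical.
\end{Proposition}

\begin{proof}
By compactness of the unit sphere, $S$ fails to be isolatedly calm exactly when there are $t_k\dn0$, $(w_k,u_k)\to(w,u)\ne0$, and $(a_k,b_k)=o(t_k)$ such that
\[
(x_k,\lm_k):=(\ox,\olm)+t_k(w_k,u_k)\in S(a_k,b_k).
\]
The expansions
\[
\nabla_xL(x_k,\lm_k)=t_k(Hw+A^*u)+o(t_k),\qquad f(x_k)=\oy+t_kAw+o(t_k)
\]
then show that $(w,u)$ solves \eqref{lin}. Conversely, each nonzero solution of \eqref{lin} gives such sequences: take $t_k,z_k,u_k$ from \eqref{D} and put $w_k:=w$, $a_k:=\nabla_xL(x_k,\lm_k)$, and $b_k:=\oy+t_kz_k-f(x_k)$. Noncriticality says that \eqref{lin} has no solution with $w\ne0$, and \eqref{srcq} says that it has none with $w=0$ and $u\ne0$. This proves (i).

The same argument with $w_k=0$ proves the first equivalence in (ii). The second follows from the definitions, since a convex set with an isolated point is a singleton.

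For (iii), let $(w,u)$ solve \eqref{lin}. Lemma~\ref{arc}(ii) gives
$0=\la Hw,w\ra+\la u,Aw\ra\ge\la Hw,w\ra+q(Aw)$, so $w=0$.
\end{proof}

We turn to the existence of KKT points for nearby problems. Given $\rho>0$, define
\[
P(x,y):=\ph_0(x)+\la\olm,f(x)-y\ra+\rho\|f(x)-y\|.
\]
Since $\nabla_xL(\ox,\olm)=0$, Taylor's formula for $L(\cdot,\olm)$ gives
\begin{equation}\label{taylor}
P(x,y)-\ph_0(\ox)=\tfrac12\la H(x-\ox),x-\ox\ra-\la\olm,y-\oy\ra+\rho\|f(x)-y\|+o(\|x-\ox\|^2).
\end{equation}
The following theorem is the central step. It does not require (H1) or (H2).

\begin{Theorem}[\bf solvability via a small exact penalty]\label{pen}
Assume \eqref{sosc} and \eqref{srcq}. Consider the problems
\begin{equation}\label{probp}
\min\;\psi_p(x)\quad\mbox{subject to}\quad g_p(x)\in\Th,
\end{equation}
where $\psi_p$ and $g_p$ are ${\cal C}^1$ on a fixed neighborhood of $\ox$ and converge there uniformly, together with their first derivatives, to $\ph_0$ and $f$ as $p\to\op$. For each sufficiently small $\rho>0$ there is a ball $W$ about $(\ox,\oy)$ with the following property. For all $p$ near $\op$, problem \eqref{probp} has a local minimizer $x_p$ with a Lagrange multiplier $\lm_p$ such that $(x_p,\lm_p)\to(\ox,\olm)$ as $p\to\op$ and
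\begin{equation}\label{value}
\psi_p(x_p)\le P_p(x,y):=\psi_p(x)+\la\olm,g_p(x)-y\ra+\rho\|g_p(x)-y\|
\end{equation}
for all $(x,y)\in W$ with $y\in\Th$.
\end{Theorem}

\begin{proof}
By Proposition~\ref{crit}(ii), $M$ satisfies \eqref{icalm} for some $\kappa$ and $V$. Fix any $\rho>0$ with $\B_\rho(\olm)\subset V$.

\medskip
{\em Step 1: $(\ox,\oy)$ is a strict local minimizer of $P$ on $\R^n\times\Th$.} Otherwise there are points $(x_k,y_k)=(\ox,\oy)+t_k(w_k,z_k)$ with $y_k\in\Th$, $t_k\dn0$, $(w_k,z_k)\to(w,z)\ne0$, and $P(x_k,y_k)\le\ph_0(\ox)$. Dividing \eqref{taylor} by $\frac12t_k^2$ gives
\[
\la Hw,w\ra+\Big[-\frac{2\la\olm,z_k\ra}{t_k}\Big]+\frac{2\rho}{t_k}\,\|Aw-z+o(1)\|\le o(1).
\]
The second and third terms are nonnegative, hence bounded. The bound on the third forces $z=Aw$, and so $w\ne0$. Dropping that term and taking the lower limit yields $\la Hw,w\ra+q(Aw)\le0$, contrary to \eqref{sosc}.

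\medskip
{\em Step 2: minimizing $P_p$.} Choose a small closed ball $W$ about $(\ox,\oy)$ so that this point is the only minimizer of $P$ on the compact set $W\cap(\R^n\times\Th)$. Let $(x_p,y_p)$ minimize $P_p$ on that set. Since $P_p\to P$ uniformly there, $(x_p,y_p)\to(\ox,\oy)$. In particular $(x_p,y_p)$ is interior to $W$ for $p$ near $\op$. Apply \eqref{fermat} with $C=\R^n\times\Th$, and put $\lm_p:=\olm+\rho e$. Then
\begin{equation}\label{stat}
\nabla\psi_p(x_p)+\nabla g_p(x_p)^*\lm_p=0,\qquad\lm_p\in N_\Th(y_p),\qquad\|\lm_p-\olm\|\le\rho,
\end{equation}
and $\|\lm_p-\olm\|=\rho$ unless $g_p(x_p)=y_p$.

\medskip
{\em Step 3: feasibility.} As $\lm_p$ is bounded, the equation in \eqref{stat} gives $a_p:=\nabla_xL(\ox,\lm_p)\to0$. The other two relations give $\lm_p\in M(a_p,y_p-\oy)\cap V$. Therefore
\[
\|\lm_p-\olm\|\le\kappa\|(a_p,y_p-\oy)\|\to0.
\]
For $p$ near $\op$ we thus have $\|\lm_p-\olm\|<\rho$, and hence $g_p(x_p)=y_p$. Now \eqref{stat} says that $(x_p,\lm_p)$ is a KKT pair of \eqref{probp}, and $P_p(x_p,y_p)=\psi_p(x_p)$ gives \eqref{value}. Taking $y=g_p(x)$ in \eqref{value}, with $x$ feasible and near $x_p$, shows that $x_p$ is a local minimizer.
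\end{proof}

\begin{Remark}[\bf comparison with known results on solvability]\label{rem-pen}
The function $P$ is a sharp Lagrangian in the sense of \cite[Example~11.58]{rw}. Exactness of norm penalties under second-order sufficiency is classical \cite{hm}, and adding a small nonsmooth term to the Lagrangian appears in Bonnans' work on nonlinear programs \cite{bo89,bo90}. Multiplier rules are derived from exact penalties in \cite{bur}. Step~1 is the usual contradiction argument for sufficient conditions, which is known to need no constraint qualification; see \cite[Proposition~7.3]{mms19} and \cite{bm23}. Relaxed constraints also occur in stabilized SQP methods \cite{hs}, where they change the algorithm.

The saving here comes from combining this penalty with isolated calmness of $M$. The proof of \cite[Theorem~4.4]{mms} derives Robinson's constraint qualification, obtains feasible points from his stability theorem, and then establishes existence, boundedness, and convergence of the multipliers in turn. Steps~2 and~3 replace that whole chain.
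\end{Remark}

We now have everything needed for Section~\ref{sqp}. The rest of this section proves \cite[Theorem~4.2]{mms}.

\begin{Theorem}[\bf characterizations of isolated calmness at local minimizers]\label{char}
Under {\rm(H1)} and {\rm(H2)} the following are equivalent:

{\bf(i)} $S$ is isolatedly calm, and $\ox$ is a local minimizer of \eqref{prob}.

{\bf(ii)} Condition \eqref{sosc} holds, $M$ is calm, and $\Lambda(\ox)=\{\olm\}$.

{\bf(iii)} Conditions \eqref{sosc} and \eqref{srcq} hold.

{\bf(iv)} $\olm$ is noncritical, $\ox$ is a local minimizer of \eqref{prob}, $M$ is calm, and $\Lambda(\ox)=\{\olm\}$.
\end{Theorem}

\begin{proof}
Proposition~\ref{crit} gives (i)$\iff$(iv) and (ii)$\iff$(iii). It also shows that (iii) implies isolated calmness of $S$. Local minimality under (iii) follows from Step~1 above, because $P(x,f(x))=\ph_0(x)$. Since (i) implies \eqref{srcq}, it remains to derive \eqref{sosc} from (i).

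Let $\kappa$ be the constant in \eqref{icalm} for $S$. Take $w\ne0$ with $q(Aw)<\infty$, and let $\xi$ be the arc \eqref{xi} for $z=Aw$. There is $c>0$ with $\|f(\ox+tw)-\xi(t)\|\le\frac12ct^2$ for small $t>0$. Fix $\sigma>\|H\|$. Adding $\frac\sigma2\|x-\ox\|^2$ to $\ph_0$ preserves the KKT pair $(\ox,\olm)$ and condition \eqref{srcq}, and it replaces $H$ by the positive definite matrix $H+\sigma I$. Since $q\ge0$, Theorem~\ref{pen} applies to this modified problem and its perturbations
\[
\psi_t(x):=\ph_0(x)+\tfrac\sigma2\|x-\ox-tw\|^2,\qquad g_t:=f,\qquad t\dn0.
\]
For any fixed small $\rho>0$ we obtain KKT pairs $(x_t,\lm_t)\to(\ox,\olm)$ satisfying \eqref{value}.

Put $d_t:=\ox+tw-x_t$. The KKT conditions say that $(x_t,\lm_t)\in S(\sigma d_t,0)$. For small $t$ this gives $\|x_t-\ox\|\le\kappa\sigma\|d_t\|$, and so
\[
t\|w\|\le(1+\kappa\sigma)\|d_t\|.
\]
On the other hand $\ph_0(x_t)\ge\ph_0(\ox)$, since $x_t$ is feasible and close to $\ox$. Use \eqref{value} at the point $(\ox+tw,\xi(t))$, where $P_t$ agrees with the function $P$ of the original problem. By \eqref{taylor} and \eqref{xi},
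\[
\tfrac\sigma2\|d_t\|^2\le\psi_t(x_t)-\ph_0(\ox)\le P\big(\ox+tw,\xi(t)\big)-\ph_0(\ox)\le\tfrac12t^2\big[\la Hw,w\ra+q(Aw)+\rho c\big]+o(t^2).
\]
Combine the last two displays, divide by $\frac12t^2$, and let first $t\dn0$ and then $\rho\dn0$. As $c$, $\kappa$, and $\sigma$ do not depend on $\rho$, we get
\[
\la Hw,w\ra+q(Aw)\ge\frac{\sigma\|w\|^2}{(1+\kappa\sigma)^2}>0.\qedhere
\]
\end{proof}

The principle that strong metric subregularity at a local minimizer yields quadratic growth is known from \cite{dmn,di}. The proximal argument above applies it to the penalty. It replaces the second-order necessary condition and the subdifferential chain rule for $q$ that are used in \cite{mms}.

\begin{Remark}[\bf primal form of the qualification condition]\label{primal}
Suppose that the derivability in (H1) holds for all $z\in K$, as in \cite[Corollary~3.3]{mms}. Then $D(0)=K^*$, so by polarity \eqref{srcq} is equivalent to $A\R^n+K=\R^m$. This also follows from \eqref{test}. Let $u\in D(0)$ and $z\in K$, and take an arc $\xi(t)=\oy+tz+\frac12t^2r+o(t^2)$ in $\Th$. Using \eqref{test} with $z_k\to0$ and $y=\xi(st_k)$ gives $0\le-\frac12s^2\la\olm,r\ra-s\la u,z\ra$ for all $s>0$, whence $\la u,z\ra\le0$. Conversely, each $u\in N_\Th(\oy)+\R\olm$ satisfies $\olm+tu\in N_\Th(\oy)$ for small $t>0$. So the closed set $D(0)$ contains ${\rm cl}\,(N_\Th(\oy)+\R\olm)=K^*$.
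\end{Remark}

\section{Local Convergence of the Basic SQP Method}\label{sqp}

Write $\op:=(\ox,\olm)$. The {\em SQP subproblem} at a primal-dual point $p=(v,\mu)$ is problem \eqref{probp} with
\begin{equation}\label{sub}
\begin{aligned}
\psi_p(x)&:=\ph_0(v)+\la\nabla\ph_0(v),x-v\ra+\tfrac12\la\nabla^2_{xx}L(v,\mu)(x-v),x-v\ra,\\
g_p(x)&:=f(v)+\nabla f(v)(x-v).
\end{aligned}
\end{equation}
In terms of the ${\cal C}^1$ mapping $\Phi(x,\lm):=(\nabla_xL(x,\lm),-f(x))$, its KKT pairs $p^+=(x^+,\lm^+)$ are the solutions of
\begin{equation}\label{step}
0\in\Phi(p)+\nabla\Phi(p)(p^+-p)+\{0\}\times N_\Th^{-1}(\lm^+).
\end{equation}

\begin{Algorithm}[\bf basic SQP method with localization]\label{alg}
Given $\delta>0$ and $p_0=(x_0,\lm_0)$, for $k=0,1,\ldots$ let $p_{k+1}=(x_{k+1},\lm_{k+1})$ be any KKT pair of the subproblem at $p_k$ such that $\|p_{k+1}-p_k\|\le\delta$.
\end{Algorithm}

The bound on the step is the localization condition of \cite[Theorem~5.3]{mms}. We omit the test that stops the method at a solution of \eqref{kkt}. The proof below shows that the only such solution the iterates can reach is $\op$, and that they then stay there.

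\begin{Theorem}[\bf well-posedness and superlinear convergence]\label{main}
Let $(\ox,\olm)$ solve \eqref{kkt}, and let {\rm(H1)} and {\rm(H2)} hold. Assume that the second-order sufficient condition \eqref{sosc} holds, that $M$ is calm, and that $\Lambda(\ox)=\{\olm\}$. Then:

{\bf(i)} For all $p$ near $\op$, the subproblem at $p$ has a local minimizer $x_p$ with a Lagrange multiplier $\lm_p$ such that $(x_p,\lm_p)\to\op$ as $p\to\op$.

{\bf(ii)} For every sufficiently small $\delta>0$ there is $\ve>0$ such that, from any $p_0\in\B_\ve(\op)$, Algorithm~{\rm\ref{alg}} can always be continued. Every sequence that it generates converges to $\op$ and satisfies
\[
\|p_{k+1}-\op\|=o(\|p_k-\op\|).
\]
The rate is quadratic if $\nabla^2\ph_0$ and $\nabla^2f$ are Lipschitz continuous near $\ox$.
\end{Theorem}

\begin{proof}
By Proposition~\ref{crit}, condition \eqref{srcq} holds and $S$ satisfies \eqref{icalm} for some $\kappa$ and $V$.

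(i) The subproblem at $\op$ has the KKT pair $(\ox,\olm)$ and the same $\oy$, $A$, and $H$ as \eqref{prob}. It therefore satisfies \eqref{sosc} and \eqref{srcq}. Apply Theorem~\ref{pen} to the family \eqref{sub}, with this subproblem in the role of \eqref{prob}.

(ii) Let $\omega(\tau)$ be the maximum of $\|\nabla\Phi(p')-\nabla\Phi(p'')\|$ over $p',p''\in\B_\tau(\op)$, so that $\omega(\tau)\to0$ as $\tau\dn0$. Take $\delta$ so small that $\B_{2\delta}(\op)\subset V$ and $\kappa\omega(2\delta)\le\frac13$. Inclusion \eqref{step} can be rewritten as
\[
p^+\in S\big(\Phi(p^+)-\Phi(p)-\nabla\Phi(p)(p^+-p)\big).
\]
If it holds with $p,p^+\in\B_\tau(\op)$ and $\tau\le2\delta$, then \eqref{icalm} and the mean value inequality give
\[
\|p^+-\op\|\le\kappa\omega(\tau)\|p^+-p\|\le\tfrac13\|p^+-\op\|+\kappa\omega(\tau)\|p-\op\|,
\]
and hence
\begin{equation}\label{rate}
\|p^+-\op\|\le\tfrac32\kappa\omega(\tau)\|p-\op\|\le\tfrac12\|p-\op\|.
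\end{equation}

By (i) there is $\ve\in(0,\delta]$ such that, for each $p\in\B_\ve(\op)$, inclusion \eqref{step} has a solution with $\|p^+-p\|\le\delta$. Every such solution lies in $\B_{2\delta}(\op)$, so it satisfies \eqref{rate} with $\tau=2\delta$ and belongs to $\B_\ve(\op)$. By induction the algorithm can always be continued, and the error is at least halved at each step. We may therefore use \eqref{rate} again with $\tau=\|p_k-\op\|$:
\[
\|p_{k+1}-\op\|\le\tfrac32\kappa\,\omega\big(\|p_k-\op\|\big)\,\|p_k-\op\|.
\]
This is superlinear convergence. If the second derivatives are Lipschitz continuous, then $\omega(\tau)=O(\tau)$ and the rate is quadratic.
\end{proof}

\begin{Remark}[\bf comparison with known results on the SQP method]\label{rem-sqp}
Assertions (i) and (ii) contain Theorems~5.2 and~5.3 of \cite{mms}, respectively. Assertion (ii) covers every localized sequence of KKT pairs, whether or not its terms minimize the subproblems. The proof of (i) uses neither (H1) nor (H2), so (i) holds for every closed convex set $\Th$. The estimate \eqref{rate} and the induction after it are the standard Newton argument of \cite{bo94} and \cite[Theorem~3.2]{is14}, written out for completeness.
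\end{Remark}

\section{Conclusions}\label{concl}

The convergence theorem of \cite{mms} follows from an inequality along one arc, a minimization over a compact set, and the usual Newton estimate. The proof also separates the roles of the assumptions. Second-order sufficiency and isolated calmness of the multiplier mapping make the subproblems solvable for any closed convex constraint set. Parabolic regularity and derivability are used in the convergence proof only to pass from second-order sufficiency to noncriticality. It would be of interest to adapt the penalty argument to nonunique multipliers, where Step~3 of Theorem~\ref{pen} no longer applies as written.

\end{document}
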